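# Identifying Analytic Dose–Response Curves from Strong Dependence under Bounded Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bound on the mutual information between a hidden confounder $U$ and a treatment $X$ can show that $X$ has some effect on an outcome $Y$. We show that it can also determine this effect, even when the bound is large, if individual response curves are regular. We assume that $X$ has a density on an interval and that $Y$ is real.

First, among models with analytic curves and finite $\mathrm I(U:X)$, the interventional distributions are identified if and only if the joint law of $X$ and $Y$ is singular. All counterfactuals are then identified too. Second, for slopes of uniformly bounded variation, we bound the error in individual slopes by an inequality in which two nats of observed dependence offset one nat of confounding. The factor two is optimal. Third, let $X$ be uniform, let the curves be polynomials of degree at most $k$ with bounded coefficients, and let the pointwise dependence at resolution $\delta$ be at least $J\ge C_k\sqrt{\log(1/\delta)}$. Then any two models with confounding at most $c\ge1$ agree, up to an error exponentially small in $J$, on all but a fraction $O(kc/J)$ of the units. This order is optimal.

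## 1 INTRODUCTION

When a dose and a response are related almost deterministically, one is inclined to read the relation causally. A hidden common cause could produce the same data, but it would have to control the dose very precisely. [Geiger et al., 2014] made this reasoning formal: if $\mathrm I(X:Y)>\mathrm I(U:X)$, then $X$ influences $Y$.

This says that an effect exists, but not what it is. The conclusion of that paper names the gap. Confounding is easiest to bound in information terms, whereas applications call for quantities such as the effect of treatment on the treated (ETT). Its only conversion from information to a mean effect needs a binary treatment and Gaussian outcomes. We ask when strong dependence determines the size of the effect of a continuous treatment, and how strong it has to be.

### 1.1 THE FORMAL FRAMEWORK

We work with structural causal models [Pearl, 2000] for the DAG $X\leftarrow U\to Y$, $X\to Y$. Each unit has a *response curve* $F$, determined by $U$, and $F(x)$ is its outcome under $\mathrm{do}\,X{=}x$. We observe one point per curve, namely $(X,Y)$ with $Y=F(X)$. No instrument, proxy or repeated measurement is available, and $U$ may have any dimension.

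Some assumptions are needed even if $Y=X$. With infinite $\mathrm I(U:X)$, both variables could be copies of $U$. With arbitrary curves, $U$ could confine each unit to a subinterval of doses and prescribe any response outside it. We therefore assume finite confounding and regular curves.

### 1.2 RELATED WORK

**Sensitivity analysis.** [Jiang et al., 2023] bound effects of discrete variables under an entropy constraint on $U$. [Jung and Kang, 2026] bound divergences between observed and interventional laws for a binary treatment. For continuous treatments there are bounds under restrictions on density ratios [Jesson et al., 2022, Marmarelis et al., 2023] and under smoothness of response and selection [Zhang, 2026]. These works produce intervals for a given sensitivity parameter. To our knowledge, none characterizes the laws for which any finite amount of confounding leaves the effect identified.

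**Omitted variable bias** [Cinelli and Hazlett, 2020, Chernozhukov et al., 2021]. This is the closest statistical work. The bias is bounded by the residual standard deviation of $Y$ times factors that measure confounding, so it vanishes if $Y$ is a function of the observed regressors. These bounds do not collapse when the relation has several branches, and they concern averages rather than individual curves.

**Geometric measure theory.** A model with finite confounding decomposes the observed law into measures along curves, which is called an Alberti representation. Singular planar measures admit only one direction of such curves [Alberti, 1993]; see also [Alberti and Marchese, 2016, De Philippis and Rindler, 2016]. The extension to Carnot groups by [De Philippis et al., 2025] is the geometric core of our Theorem 1(a).

[Bate and Orponen, 2020] prove quantitative versions for transversal curves, and our Lemma 1 is a bilinear estimate of that type. [Zahl, 2023] proves sharp Kakeya-type bounds for families of tangent curves that separate robustly. This is the closest relative of our Theorem 3, whose proof is elementary and needs only two curves through each point.

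### 1.3 OUR APPROACH

We compare two models for the same data by walking along their curves. Finite confounding leaves freedom to move along a curve. If the curves of the two models differ, alternating between them spreads the observations vertically. Strong dependence rules out such spreading. The resulting inequalities have the form

$$\text{confounding}\ \gtrsim\ \mathbb E\big(\text{observed dependence}+\log(\text{error in the effect})\big)_+ .$$

Section 3 proves three versions of this principle (Table 1), each with a converse. Section 4 describes situations in which the confounding can be bounded.

Table 1: Overview of the results.

| Sec. | Curves | Observed dependence | What is determined |
|---|---|---|---|
| 3.1 | analytic | singular law | whole curve, exactly |
| 3.2 | slope of bounded variation | $\log(p(y\mid x)/p(x))$ | slope, approximately |
| 3.3 | bounded polynomial or uniformly analytic | at resolution $\delta$ | whole curve, approximately |

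## 2 PREREQUISITES

Logarithms are natural. We write $\mathrm H$ for entropy, $\mathrm h$ for differential entropy, and $[y]_\delta=\lfloor y/\delta\rfloor$.

### 2.1 MODELS AND COUPLINGS

Let $\mu$ be the law of $(X,Y)$, where $X\in[0,1]$ has density $p(x)$. A *model* for $\mu$ consists of a standard Borel variable $U$, a joint law of $(U,X)$, and a measurable family of curves $F_u:[0,1]\to\mathbb R$ such that $(X,F_U(X))\sim\mu$. We write $F=F_U$.

The independent noise of $Y$ is included in $U$, which does not change $\mathrm I(U:X)$. The *confounding* of the model is $\mathrm I(U:X)$. If it is finite, $X$ has a conditional density $p(x|u)$.

Tildes denote a second model for $\mu$. A *coupling* realizes both models on one probability space with the same $(X,Y)$. The *canonical* coupling makes $U$ and $\tilde U$ independent given $(X,Y)$.

### 2.2 DENSITIES AND DEPENDENCE

Fix a Lebesgue-null Borel set $S$ that carries the singular part of $\mu$, and let $p(x,y)$ be the density of the remaining part. Put
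$$w(x,y)=p(x,y)/p(x)^2\ \text{ off } S,\qquad w=\infty\ \text{ on } S,$$
with $\infty\cdot0=0$. If $\mu$ has a density and both marginals are uniform on $[0,1]$, then $\mathbb E\log w=\mathrm I(X:Y)$.

Let $\mu_x$ be the law of $Y$ given $X=x$. By the differentiation theorem [Mattila, 1995, Ch. 2], for $\mu$-almost every $(x,y)$,
$$\frac{\mu_x([y-\varepsilon,y+\varepsilon])}{2\varepsilon\,p(x)}\to w(x,y)\qquad(\varepsilon\to0).\tag{1}$$
Moreover, the $\mu_x$-averages of a bounded measurable function over these intervals converge almost everywhere to its value.

Finally, $t\log(1/t)\le1/e$. Hence, if $f$ is the density of $P$ with respect to a probability measure,
$$\mathbb E_P(\log f)_+\le \mathbb E_P\log f+1/e.\tag{2}$$

### 2.3 A THEOREM ON CARNOT GROUPS

**Fact** [De Philippis et al., 2025]. *Every Radon measure $\lambda$ on a Carnot group $\mathbb G$ has a Borel field of homogeneous subgroups $\mathcal V(z)$, its decomposability bundle, with the following properties.*

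*(i) Suppose $\lambda=\int\lambda_t\,dt$, where each $\lambda_t$ is absolutely continuous with respect to length on a Lipschitz curve. Then the tangent of that curve lies in $\mathcal V(z)$ for $\lambda_t$-almost every $z$ and almost every $t$.*

*(ii) If $\mathcal V(z)=\mathbb G$ for $\lambda$-almost every $z$, then $\lambda$ is absolutely continuous with respect to Haar measure.*

Property (i) is the defining property of the bundle, applied to pieces of the curves on which $\lambda_t$ has positive density. Property (ii) combines Theorems 1.1 and 1.2 of that paper.

We apply the Fact to the jet space $\mathbb R^{j+1}$, $j\ge1$, with coordinates $(x,y_0,\dots,y_{j-1})$. It is a Carnot group [Warhurst, 2005] whose Haar measure is Lebesgue measure. Its horizontal layer is spanned by
$$e_1=\partial_x+\sum_{i<j-1}y_{i+1}\partial_{y_i},\qquad e_2=\partial_{y_{j-1}}.$$
For smooth $F$, the lift $x\mapsto(x,F(x),\dots,F^{(j-1)}(x))$ is a Lipschitz curve with velocity $e_1+F^{(j)}(x)e_2$.

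## 3 HOW DEPENDENCE AND CONFOUNDING DETERMINE THE RESPONSE CURVES

### 3.1 IDENTIFYING THE CURVES EXACTLY

Here we use:
- dependence: singularity of $\mu$,
- confounding: finiteness of $\mathrm I(U:X)$,
- effect: the curve $F$.

**Theorem 1.**

*(a) Take any coupling of two models with finite confounding and $C^\infty$ curves. Almost surely on $\{(X,Y)\in S\}$, all derivatives of $F$ and $\tilde F$ agree at $X$. If the curves are analytic on $[0,1]$, then $F=\tilde F$ almost surely on this event.*

*(b) Take a model with finite confounding and $\eta>0$. There is a set $B$, disjoint from $S$, with $\mu(B)\ge1-\mu(S)-\eta$ and the following property. For any $\beta_0\in\mathbb R$, give each unit observed in $B$ the line of slope $\beta_0$ through $(X,Y)$, and keep all other curves. The result is a model for $\mu$ with finite confounding.*

*Proof.* (a) For $j\ge1$, let $A_j$ be the event that $(X,Y)\in S$ and $j$ is the first order at which the derivatives differ. Let $\lambda$ be the law of the common point $(X,F(X),\dots,F^{(j-1)}(X))$, restricted to $A_j$.

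Conditioning on $U$ writes $\lambda$ as an integral of measures on lifted curves. These are absolutely continuous with respect to length, because $X$ has a density given $U$. The same holds for $\tilde U$.

By (i), almost surely on $A_j$, the bundle at the common point contains $e_1+F^{(j)}(X)e_2$ and $e_1+\tilde F^{(j)}(X)e_2$. These vectors span the horizontal layer, which generates the group. By (ii), $\lambda$ is absolutely continuous. But $\lambda$ is carried by the null set $S\times\mathbb R^{j-1}$, so $P(A_j)=0$. The last claim follows from the identity theorem for analytic functions.

(b) For large $n$, take
$$B=\{(x,y)\notin S:\ p(x,y)\le n,\ p(x)\ge1/n,\ |y|\le n\}.$$
Let $U'=(1,Y-\beta_0X)$ if $(X,Y)\in B$, and $U'=(0,U)$ otherwise. This variable determines the new curve, which passes through $(X,Y)$.

Let $R$ be the equal mixture of the law of $U$ on branch 0 and the uniform law on $[-n-|\beta_0|,n+|\beta_0|]$ on branch 1. The density of $(U',X)$ with respect to $R\otimes P_X$ is at most $2p(x|u)/p(x)$ on branch 0 and at most $4(n+|\beta_0|)n^2$ on branch 1. Hence $\mathrm I(U':X)\le\mathrm D[P_{U',X}\|R\otimes P_X]<\infty$. □

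**Corollary 1.** *Suppose $\mu$ has a model with analytic curves and finite confounding. Within the class of such models, the following are equivalent:*

1. *$\mu$ is singular with respect to Lebesgue measure.*
2. *The joint law of $(X,F)$, and hence every counterfactual, is identified.*
3. *$P(Y|\mathrm{do}\,X{=}x)$ is identified for all $x$.*

*Proof.* Part (a) gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. If $\mu$ is not singular, choose $\mu(B)>0$ in part (b). On $B$ we have $F(1)=Y+\beta_0(1-X)$. So $\mathbb E\arctan F(1)$ is strictly increasing in $\beta_0$, and 3 fails. □

No numerical bound on the confounding enters this criterion. The next two sections treat dependence that is strong but possibly finite.

### 3.2 ESTIMATING THE DIFFERENTIAL EFFECT

Here we use:
- dependence: $w(X,Y)$,
- confounding: $\mathrm I(U:X)$,
- effect: the individual slope $\beta=F'(X)$.

For a $C^1$ curve let $\|F\|=|F'(0)|+|F'(1)|+\mathrm{TV}(F')$, where TV denotes total variation. Then $\sup|F'|\le\|F\|/2$. Call a model *$K$-bounded* if it has finite confounding and all its curves are $C^1$ with $\|F\|\le K$. Put $\omega=\min\{1,p(X)/p(X|U)\}$, and define $\tilde\omega$ likewise.

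**Lemma 1.** *In the canonical coupling of two $K$-bounded models, $\mathbb E[\omega\tilde\omega\,w\,(\beta-\tilde\beta)^2]\le K$.*

*Proof.* Write $G=\tilde F_{\tilde u}-F_u$ and
$$A_\varepsilon=\int_{p(x)>0}\iint\omega\tilde\omega\,\frac{G'(x)^2\,1\{|G(x)|\le\varepsilon\}}{2\varepsilon}\,P(du|x)\,\tilde P(d\tilde u|x)\,dx .$$
Let $T$ truncate its argument to $[-\varepsilon,\varepsilon]$. Integration by parts gives
$$\int_0^1G'^2\,1\{|G|\le\varepsilon\}\,dx=\big[T(G)G'\big]_0^1-\int_0^1T(G)\,dG'\le\varepsilon\|G\|\le2\varepsilon K.$$
Since $\omega P(du|x)\le P(du)$, and similarly for the second model, Fubini's theorem yields $A_\varepsilon\le K$.

Now let $\psi(x,y;t)=\mathbb E[\tilde\omega(t-\tilde\beta)^2\mid X{=}x,Y{=}y]$, a quadratic in $t$ with bounded coefficients. Then
$$A_\varepsilon=\mathbb E\Big[\frac{\omega}{2\varepsilon p(X)}\int_{|y-Y|\le\varepsilon}\psi(X,y;\beta)\,\mu_X(dy)\Big].$$
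Apply (1), and the differentiation theorem to the three coefficients. The limit inferior of the integrand is then at least $\omega w\,\psi(X,Y;\beta)$ almost surely. Fatou's lemma gives the claim. □

**Theorem 2.** *Suppose $\mu$ has a $K$-bounded model. There is a function $b(x,y)$, depending only on $\mu$ and $K$, such that every $K$-bounded model satisfies*
$$\mathrm I(U:X)\ \ge\ \frac12\,\mathbb E\log\Big(1+\frac{w(X,Y)\,(\beta-b(X,Y))^2}{K}\Big)-\frac34 .$$

*Proof.* Fix a $K$-bounded reference model whose confounding is within $0.05$ of the infimum. Define
$$\bar\omega=\mathbb E[\tilde\omega\mid X,Y],\qquad b=\mathbb E[\tilde\omega\tilde\beta\mid X,Y]/\bar\omega .$$
A weighted mean minimizes weighted squared error, so $\psi(X,Y;\beta)\ge\bar\omega(\beta-b)^2$. With $\Xi=w(\beta-b)^2/K$, Lemma 1 gives $\mathbb E[\omega\bar\omega(1+\Xi)]\le2$. Using Jensen's inequality twice, and then (2),
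$$\mathbb E\log(1+\Xi)\le\log2+\mathbb E\log\tfrac1\omega+\mathbb E\log\tfrac1{\tilde\omega}\le\log2+\mathrm I(U:X)+\mathrm I(\tilde U:X)+\tfrac2e .$$
The right side is at most $2\,\mathrm I(U:X)+3/2$. □

Extracting one dominant direction at each point is in the spirit of the visibility method of [Guth, 2010]. The function $b$ is a weighted mean slope in an almost least confounded model, and it need not be the regression slope.

The differential ETT of [Geiger et al., 2014, Sec. 3.6] is $\tau(x)=\mathbb E[\beta\mid X{=}x]$. Markov's inequality and $|\beta-b|\le K$ turn an information bound into a bound on this quantity.

**Corollary 2.** *In the setting of Theorem 2, for $\theta,W>0$,*
$$P(|\beta-b|>\theta)\le\eta:=P(w<W)+\frac{2\,\mathrm I(U:X)+3/2}{\log(1+W\theta^2/K)},$$
*and $\mathbb E\,|\tau(X)-\mathbb E[b\mid X]|\le\theta+K\eta$.*

#### 3.2.1 An example showing that the factor two is necessary

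**Proposition 1.** *Let $q\ge2$ and $n\ge1$ be integers. There is a law with uniform marginals, $w=q^2$ and $\mathrm I(X:Y)=2\log q$ that has $n+1$ models with the following properties. In model $i$ all curves are lines of slope $\beta_i\in(0,1]$, and the confounding is at most $\log q+\log4n$. The slopes $\beta_i$ are at least $1/(3n)$ apart.*

*Proof.* Take independent $A,B$ uniform on $\{0,\dots,q-1\}$ and $T_1,T_2$ uniform on $[0,1)$. Swap the digits:
$$X=(qA+B+T_1)/q^2,\qquad Y=(A+qB+T_2)/q^2 .$$
Both variables are uniform, and $p(y|x)=q^2$ on the support.

For $t=i/n$, $0\le i\le n$, put $\beta_i=(tq+1)/(q+t)$ and $U=Y-\beta_iX$. The derivative of $\beta_i$ in $t$ is at least $(q-1)/(q+1)\ge1/3$. Direct calculation gives
$$q^2U=(q-\beta_i)(B-tA)+T_2-\beta_iT_1 .$$
Since $B-tA$ takes at most $2nq$ values, $\mathrm h(U)\le\log(4n/q)$. Also $\mathrm h(U|X)=-2\log q$. Subtracting gives the bound. □

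For any function $b$, one of these models has $|\beta-b|\ge1/(6n)$ with probability at least $n/(n+1)$. Letting first $q$ and then $n$ tend to infinity shows that the factor $1/2$ in Theorem 2 cannot be increased, whatever the additive constant.

In this example, $\mathrm I(X:Y)>\mathrm I(U:X)$ already proves that an effect exists. Its size remains ambiguous until $\mathrm I(X:Y)$ reaches about $2\,\mathrm I(U:X)$.

### 3.3 ESTIMATING THE WHOLE CURVE

Here we use:
- dependence: $J=\log\big(\mu_X(\text{the }\delta\text{-cell of }Y)/\delta\big)$,
- confounding: $c=\mathrm I(U:X)-\mathrm h(X)=-\mathrm h(X|U)$,
- effect: the Taylor coefficients of $F$ at $X$.

The $\delta$-cell of $Y$ is $\{y:[y]_\delta=[Y]_\delta\}$. We take $0<\delta\le1/3$ and write $L=\log(1/\delta)$, so $J\le L$. If $X$ is uniform, then $c=\mathrm I(U:X)$. If $Y$ is uniform on $[0,1]$ and $1/\delta$ is an integer, then $\mathbb EJ=\mathrm I(X:[Y]_\delta)$.

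Call a curve *$k$-regular* if it is $C^{k+1}$ and $|F^{(i)}|\le i!$ on $[0,1]$ for $1\le i\le k+1$. Other uniform bounds reduce to this one by rescaling $Y$. For two coupled models, let $g_i$ be the $i$th Taylor coefficient of $\tilde F-F$ at $X$, and let $\vartheta=\max_{1\le i\le k}|g_i|$.

Put $a=1$ if all curves are polynomials of degree at most $k$, and $a=k+1$ otherwise. Below, $C$ denotes constants depending only on $k\ge1$.

**Theorem 3.** *There is $C_k$ such that every coupling of two models with $k$-regular curves and finite $c,\tilde c$ satisfies*
$$\mathbb E\big(J+a\log\vartheta-C_k\sqrt L\big)_+\ \le\ (3k+1)(c+\tilde c+2).$$

The difficulty is that different curves can be tangent where they meet, and then Lemma 1 says nothing. The next lemma handles all orders of tangency at once. It is proved in the supplement.

**Lemma 2.** *Let $m\ge2$ be a power of two and $M=m^k$. Let $F,\tilde F$ be random $k$-regular curves with $F(X)=\tilde F(X)=Y$, and suppose $\mathrm h(X|F)$ and $\mathrm h(X|\tilde F)$ are finite. Suppose there are constants $\gamma_1,\dots,\gamma_k$, with $\theta=\max_i|\gamma_i|\in(0,2]$, such that $|g_i-\gamma_i|\le|\gamma_i|/M+\delta$ almost surely. Then*
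$$\mathrm H([Y]_\delta|X)\ge L+a\log\theta+(3k+1)\big(\mathrm h(X|F)+\mathrm h(X|\tilde F)\big)-C\Big(\log M+\frac L{\log M}\Big).$$

*Proof of Theorem 3.* Let $\kappa=3k+1$ and $m=2^{\lceil\sqrt L\rceil}$. The error term in Lemma 2 is then at most $C\sqrt L$.

Set $\gamma_i=0$ if $|g_i|\le\delta$. Otherwise round $g_i$ towards zero to a number $\gamma_i=\pm\delta(1+1/M)^n$ with $n\ge0$. Since $|g_i|\le2$, the vector $\gamma$ takes $N\le(CML)^k$ values, and $\log N\le C\sqrt L$.

Let $A$ be the event that the bracket in the theorem is positive. On $A$ we have $\vartheta>\delta$, and hence $\theta\le\vartheta\le2\theta$. Split $A$ into events $B$ on which $\gamma$ is constant, and condition on one with $P(B)>0$. Gibbs' inequality gives
$$\mathrm H([Y]_\delta|X,B)\le L-\mathbb E[J|B].$$

The density of $X$ given $U=u$ and $B$ is at most $p(x|u)/P(B|u)$. Also $\mathbb E[1/P(B|U)\mid B]\le1/P(B)$. By Jensen's inequality,
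$$-\mathrm h(X|F,B)\le-\mathrm h(X|U,B)\le\mathbb E[\log p(X|U)\mid B]+\log\frac1{P(B)}.$$
The same bound holds for the second model. Lemma 2 now yields
$$\mathbb E[J+a\log\vartheta\mid B]\le\kappa\,\mathbb E[\log p(X|U)+\log\tilde p(X|\tilde U)\mid B]+2\kappa\log\frac1{P(B)}+C\sqrt L .$$

Multiply by $P(B)$ and sum. We have $\sum_BP(B)\log(1/P(B))\le P(A)\log N+1/e$. By (2), $\mathbb E[1_A\log p(X|U)]\le c+1/e$. Therefore
$$\mathbb E[1_A(J+a\log\vartheta)]\le\kappa(c+\tilde c+4/e)+P(A)\,C\sqrt L .$$
This $C$ does not depend on the constant used to define $A$, so we may take it as $C_k$. □

**Corollary 3.** *Consider any coupling of two models with $c,\tilde c\le c_0$.*

*(a) If the curves are $k$-regular polynomials of degree at most $k$, and $J_0\ge3C_k\sqrt L$, then*
$$P\big(\sup|F-\tilde F|>ke^{-J_0/3}\big)\le P(J<J_0)+\frac{6(3k+1)(c_0+1)}{J_0}.$$

*(b) For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If all curves satisfy $|F^{(i)}|\le i!$ for every $i\ge1$, and $J_0\ge C_\varepsilon\sqrt L$, then*
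$$P\big(\sup|F-\tilde F|>\varepsilon\big)\le P(J<J_0)+\frac{C_\varepsilon(c_0+1)}{J_0}.$$

*Proof.* (a) We have $\sup|F-\tilde F|\le k\vartheta$. If $\vartheta>e^{-J_0/3}$ and $J\ge J_0$, the bracket in Theorem 3 exceeds $J_0/3$. Apply Markov's inequality.

(b) There are $k$ and $\theta>0$, depending only on $\varepsilon$, such that $\sup|F-\tilde F|>\varepsilon$ implies $\vartheta>\theta$. Otherwise the Arzelà–Ascoli theorem would produce a nonzero analytic function that vanishes to infinite order at a point. For large $C_\varepsilon$, the bracket exceeds $J_0/2$ whenever $\vartheta>\theta$ and $J\ge J_0$. Apply Markov's inequality again. □

Thus any model in the class that fits the data and respects the budget can serve as an estimate of the true one. The bounds hold for all doses at once, so they cover $P(Y|\mathrm{do}\,X{=}x)$ and individual counterfactuals.

#### 3.3.1 An example showing that the order is optimal

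**Proposition 2.** *Let $q\ge3$ be an integer, $\delta=q^{-k}$ and $\pi\in[0,1]$. There is a law with uniform $X$ and $J=L$ that has two models with $k$-regular polynomial curves of degree at most $k$. Their confounding is at most $\log2$ and $\log2+3\pi L/(2k)$, respectively. In every coupling, the coefficients of $x^k$ differ by $2^{-k-1}$ with probability $\pi$.*

*Proof.* Let $Y=\delta([X]_{2\delta}+T)$, with $T$ independent of $X$ and uniform on $[0,1)$. Then $[Y]_\delta$ is a function of $X$, so $J=L$.

The first model has curves $x/2+U$, where $U=Y-X/2\in(-\delta,\delta)$. Its confounding is at most $\log2$.

Next let $x_0=[X]_{1/q}/q$, and use the curves $x/2+2^{-k-1}(x-x_0)^k+U'$, with $U'$ chosen so that the curve passes through $(X,Y)$. The variable $U'$ lies in an interval of length $3\delta$. Hence $\mathrm I(x_0,U':X)\le\log q+\log3$.

The second model tosses an independent coin, which is included in its confounder. It uses these curves with probability $\pi$ and the first model otherwise. Its confounding is at most $\log2+\pi\log(3q/2)$, and $\log(3q/2)\le3L/(2k)$. □

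For $1\le c_0\le L/k$, take $\pi=kc_0/(5L)$. Both models then respect the budget $c_0$, so the fraction in Corollary 3(a) is optimal up to an absolute constant.

For $\pi=1$, the second model has confounding at most $L/k+\log3$. Letting $q\to\infty$ shows that $3k+1$ in Theorem 3 cannot be replaced by any number below $k$.

## 4 SCENARIOS WITH BOUNDED CONFOUNDING

### 4.1 A TOY EXAMPLE WITH A MISLEADING REGRESSION

Let $X$ be uniform, and let $U\in\{0,1\}$ indicate severe illness, with $P(U{=}1|X{=}x)=x$. Let the response curves be $x-3U$. The regression slope is $-2$, and the residual variance is large. Nevertheless $\mu$ is carried by two line segments. By Theorem 1, every model with analytic curves and finite confounding gives almost every unit the slope $+1$.

Now add independent noise, uniform on $[0,\delta]$, to $Y$. Then $w\ge\min\{X,1-X\}/\delta$. Fix $K\ge2$ and any finite budget, and apply Corollary 2 to the true model and to a competing $K$-bounded model within the budget. As $\delta\to0$, the competitor's slope tends to $1$ in probability, uniformly over all such competitors.

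### 4.2 COARSE GUIDELINES

Suppose hidden characteristics affect the dose only through an unrecorded classification with $N$ levels. Data processing gives $\mathrm I(U:X)\le\log N$. The characteristics may still affect the response curve in any way that the curve class allows. Theorem 1 does not require $N$ to be known.

### 4.3 IMPRECISE DOSING

Suppose an agent chooses an intended dose $X_0\in[0,1-\rho]$ with full knowledge of $U$. The administered dose is $X=X_0+\rho T$, where $T$ is uniform on $[0,1]$ and independent of $(U,X_0)$. Neither $X_0$ nor $T$ is recorded, so $T$ cannot serve as an instrument.

Still, $\mathrm I(U:X)\le c\le\log(1/\rho)$, so the confounding hypotheses of Section 3 hold. The second term in Corollary 2 falls below one once $W\theta^2/K$ exceeds $e^{3/2}/\rho^2$.

## 5 CONCLUSIONS

For a continuous treatment and regular response curves, strong dependence can determine the causal effect in the presence of large but finite confounding. For analytic curves, singularity of the observed law is the exact condition for identification. For slopes, the optimal exchange rate between dependence and confounding is two. For polynomial curves of degree $k$, the undetermined fraction of units is at worst of order $k$ times confounding over dependence, in the range covered by Corollary 3.

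The quantitative bounds are useful only for very strong dependence, and we have not optimized $C_k$. We have not determined the best constant between $k$ and $3k+1$; the exponents in [Zahl, 2023] suggest $k+1$. All results concern the population law, and estimation from finite samples remains open.

## SUPPLEMENT

The proof of Lemma 2 borrows three general ideas. It passes from one curve to those that meet it [Wolff, 1995], fixes directions once before iterating over scales [Bennett et al., 2006], and sums entropy over scales [Hochman and Shmerkin, 2012].

### A ENTROPY OF A POLYNOMIAL IMAGE

For a random $\xi\in[0,1)$, let $\mathrm{def}_q(\xi)=\log q-\mathrm H([\xi]_{1/q})$.

**Lemma 3.** *Let $m,M$ be as in Lemma 2. Let $\varphi$ be a polynomial of degree at most $k$ with $\max_{i\ge1}|\varphi^{(i)}(t_0)|/i!=1$ for some $t_0\in[0,1]$. Then*
$$\mathrm H([\varphi(\xi)]_{1/M})\ge\log M-\mathrm{def}_M(\xi)-k\,\mathrm{def}_m(\xi)-C.$$

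*Proof.* Let $R$ be the set of real parts of the zeros of $\varphi'$, so $|R|\le k-1$. Put $d(t)=\min\{1,\mathrm{dist}(t,R)\}$. For a zero $z$ and $t,t'\in[0,1]$ with $d(t)>0$,
$$|t'-z|\le|t-z|+1\le2|t-z|/d(t).$$
Equivalence of norms gives $\sup_{[0,1]}|\varphi'|\ge1/C$. Factoring $\varphi'$, we obtain $|\varphi'(t)|\ge d(t)^{k-1}/C$ on $[0,1]$.

Let $\Lambda$ be the largest $i\in\{0,\dots,\log_2m\}$ with $d(\xi)\le2^{-i}$, and let $\ell=(\log2)\,\mathbb E\Lambda$. Gibbs' inequality with a geometric distribution gives $\mathrm H(\Lambda)\le\ell/(k+1)+C$.

Given $\Lambda=i$, the variable $\xi$ lies in at most $Cm2^{-i}$ cells of length $1/m$. Hence
$$\mathrm{def}_m(\xi)\ge\ell-\mathrm H(\Lambda)-C\ge\frac{k\ell}{k+1}-C.$$

Given $\Lambda=i$ and $[\varphi(\xi)]_{1/M}$, the variable $\xi$ lies in at most $C2^{i(k-1)}$ cells of length $1/M$. There are two cases.

- If $i<\log_2m$, then $\xi\in\{d>2^{-i-1}\}$. This set consists of at most $k$ intervals, on each of which $\varphi$ is monotone with $|\varphi'|\ge2^{-i(k-1)}/C$.
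- If $i=\log_2m$, then $\xi$ is within $1/m$ of $R$, which leaves at most $CM/m=Cm^{k-1}$ cells.

Consequently
$$\mathrm H\big([\xi]_{1/M}\,\big|\,[\varphi(\xi)]_{1/M}\big)\le(k-1)\ell+\mathrm H(\Lambda)+C\le\frac{k^2\ell}{k+1}+C\le k\,\mathrm{def}_m(\xi)+C.$$
Subtract this from $\mathrm H([\xi]_{1/M})$. □

### B PROOF OF LEMMA 2

Write $c^*=-\mathrm h(X|F)-\mathrm h(X|\tilde F)$ and $G=\tilde F-F$. Put
$$\Gamma(t)=\sum_{i=1}^k\gamma_it^i,\qquad\sigma(r)=\max_i|\gamma_i|r^i.$$
A *dyadic length* is a number $2^{-i}$ with $i\ge0$.

**Step 1: Scales.** In the polynomial case let $r_1=1$. Otherwise let $r_1$ be the largest dyadic length not exceeding $\theta/M$. Let $r_{l+1}$ be the largest dyadic length with $\sigma(r_{l+1})\le\sigma(r_l)/M$, and put $s_l=\sigma(r_l)$.

Since $\sigma(tr)\ge t^k\sigma(r)$ for $t\le1$,
$$r_{l+1}\le r_l/m,\qquad 2^{-k}s_l/M<s_{l+1}\le s_l/M,\qquad\theta^a(2M)^{-k}\le s_1\le2 .$$
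Let $n$ be the number of indices $l$ with $s_l\ge M\delta$. Then $n\log M\le L+\log2$. From $s_{n+1}<M\delta$ we get
$$n\log M\ge L+a\log\theta-C(\log M+n).\tag{3}$$
If $n=0$, the lemma follows from (3), so assume $n\ge1$.

For $l\le n$ and $|x-X|\le r_l$, Taylor's theorem gives
$$|G(x)-\Gamma(x-X)|\le Cs_l/M,\qquad|G(x)|\le Cs_l.\tag{4}$$
Indeed, the errors in the coefficients contribute at most $k(s_l/M+\delta)\le2ks_l/M$. The remainder vanishes in the polynomial case. Otherwise it is at most $2r_l^{k+1}\le2\theta r_l^k/M\le2s_l/M$.

**Step 2: Confounding at each scale.** Let $Q_r(x)$ be the dyadic interval of length $r$ that contains $x$. Write $F^{[l]}=F$ for even $l$ and $F^{[l]}=\tilde F$ for odd $l$. For dyadic lengths $r>r'$, define
$$\Delta_l(r,r')=\log(r/r')-\mathrm H\big(Q_{r'}(X)\mid F^{[l]},Q_r(X)\big),$$
$$\Delta_l(r,0)=\log r-\mathrm h\big(X\mid F^{[l]},Q_r(X)\big).$$
These quantities are nonnegative. By the chain rule they are additive over adjacent ranges of scales. Put $\Delta=\Delta_0+\Delta_1$, so that $\Delta_l\le\Delta$ and $\Delta(1,0)=c^*$.

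The ranges $(r_l/m,r_l]$ are disjoint. Since $r_{l+k}\le r_l/M$, each scale lies in at most $k$ of the ranges $(r_l/M,r_l]$. Hence
$$\sum_l\Delta(r_l,r_l/m)\le c^*,\qquad\sum_l\Delta(r_l,r_l/M)\le kc^*.\tag{5}$$

**Step 3: A walk along the curves.** Draw $(F_0,Q_1)$ from the law of $(F,Q_{r_1}(X))$. For $l=1,\dots,n$, make the following draws with fresh randomness.

1. Draw $(X_l,F_l)$ from the law of $(X,F^{[l]})$ given $F^{[l-1]}=F_{l-1}$ and $Q_{r_l}(X)=Q_l$.
2. If $l<n$, draw $Q_{l+1}$ from the law of $Q_{r_{l+1}}(X)$ given $F^{[l]}=F_l$ and $Q_{r_l}(X)=Q_l$.

Finally, draw $X^*$ from the law of $X$ given $F^{[n]}=F_n$ and $Q_{r_n}(X)=Q_n$. Put $Y^*=F_n(X^*)$.

By induction, $(F_{l-1},Q_l)$ has the law of $(F^{[l-1]},Q_{r_l}(X))$, and $(F_{l-1},X_l,F_l)$ has the law of $(F^{[l-1]},X,F^{[l]})$. Thus $(X^*,Y^*)$ has the law of $(X,Y)$. Both $X_l$ and $X^*$ lie in $Q_l$, so each of them determines $Q_l$.

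Let $\mathcal P_l=(F_0,X_1,F_1,\dots,X_l,F_l)$ and
$$\iota_l=\mathrm I(X_l,F_l:X^*\mid\mathcal P_{l-1},Q_l)=\mathrm h(X^*|\mathcal P_{l-1},Q_l)-\mathrm h(X^*|\mathcal P_l).$$
The construction gives
$$\mathrm h(X^*|\mathcal P_l)=\log(r_l/r_{l+1})-\Delta_l(r_l,r_{l+1})+\mathrm h(X^*|\mathcal P_l,Q_{l+1})\qquad(l<n),$$
$$\mathrm h(X^*|\mathcal P_n)=\log r_n-\Delta_n(r_n,0).$$
Backward induction shows that all these entropies are finite. The sum of the $\iota_l$ telescopes, and $\mathrm h(X^*|F_0,Q_1)\le\log r_1$. Therefore
$$\sum_l\iota_l\le\Delta(r_1,0)\le c^*.\tag{6}$$

**Step 4: The endpoint reveals each step.** By (4) and the geometric decay of the $s_i$,
$$Y^*-F_{l-1}(X^*)=\sum_{i=l}^n(F_i-F_{i-1})(X^*)=\pm\Gamma(X^*-X_l)+O(s_l/M).$$
The sign depends only on the parity of $l$, and the implied constant only on $k$.

Let $Z_l=[\Gamma(X^*-X_l)]_{s_l/M}$. Since $\delta\le s_l/M$, the triple $(\mathcal P_{l-1},X^*,[Y^*]_\delta)$ leaves at most $C$ possible values for $Z_l$. Also, $Z_l$ is a function of $(X_l,X^*)$. The chain rule gives
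$$\mathrm H([Y^*]_\delta|X^*)\ge\sum_l\mathrm I\big([Y^*]_\delta:X_l,F_l\mid\mathcal P_{l-1},X^*\big)\ge\sum_l\mathrm H(Z_l|\mathcal P_{l-1},X^*)-Cn.\tag{7}$$

**Step 5: Each step has large entropy.** Rescale $Q_l$ to $[0,1)$, and let $\xi,\xi^*$ be the images of $X_l,X^*$. Then $Z_l=[\varphi(\xi)]_{1/M}$, where
$$\varphi(t)=\Gamma(r_l(\xi^*-t))/s_l.$$
This polynomial satisfies the hypothesis of Lemma 3 at $t_0=\xi^*$.

For $q\in\{m,M\}$, the definitions of $X_l$ and $\iota_l$ give
$$\mathrm H([\xi]_{1/q}|\mathcal P_{l-1},X^*)\ge\mathrm H([\xi]_{1/q}|\mathcal P_{l-1},Q_l)-\iota_l\ge\log q-\Delta(r_l,r_l/q)-\iota_l .$$
Apply Lemma 3 conditionally on $(\mathcal P_{l-1},X^*)$ and average:
$$\mathrm H(Z_l|\mathcal P_{l-1},X^*)\ge\log M-\Delta(r_l,r_l/M)-k\Delta(r_l,r_l/m)-(k+1)\iota_l-C.$$

Summing over $l$ and using (5), (6) and (7), we obtain
$$\mathrm H([Y]_\delta|X)\ge n\log M-(3k+1)c^*-Cn.$$
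Together with (3) and $n\le(L+\log2)/\log M$, this proves the lemma. □
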